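\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{An integrate-and-fire law for the firing time of a neuron\\ near a subcritical Hopf bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a smooth diffusion model of a neuron, of any dimension and close to a subcritical Hopf bifurcation, has asymptotically the firing time distribution of a one-dimensional integrate-and-fire model. Firing means leaving an isolating neighborhood of the rest point. The noise may be degenerate, provided it excites the oscillating mode. The reduced model is a radial Ornstein-Uhlenbeck process with an added cubic drift, and it fires by exploding. As the damping $\lambda$ and the noise level $\sigma$ tend to zero, the Wasserstein distance between the two firing times is negligible compared with their mean, even when the mean is exponentially large. If $\sigma$ is at least a fixed power of $\lambda$, the cubic coefficient does not depend on $\sigma$ and is computed from Taylor coefficients at the rest point. For weaker noise the result holds after a correction smaller than every power of $\lambda$. For two-dimensional models we give a formula for the corrected coefficient. If they are also analytic, like the Morris-Lecar model, a coefficient independent of $\sigma$ suffices down to $\sigma=e^{-c/\lambda}$.
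\end{abstract}

\section{Introduction}

Integrate-and-fire (IF) models are used because their interspike interval (ISI) distributions can be computed. Conductance-based models, such as those of Morris and Lecar (ML) and Hodgkin and Huxley (HH), are used because their parameters have a biological meaning. One would like to know when a model of the second kind has the ISI distribution of a model of the first kind, and of which one.

Ditlevsen and Greenwood \cite{DG} proposed an answer for the ML neuron with channel noise, in the range where a weakly damped rest point lies inside an unstable limit cycle. They linearized at the rest point and used the averaging theorem of \cite{BG} to identify the amplitude of the subthreshold oscillation with a radial Ornstein-Uhlenbeck (OU) process. With a firing hazard fitted to simulations, this process reproduced the simulated ISI histogram. The same program was carried out for the FitzHugh-Nagumo model in \cite{YTDJ}. In both papers the agreement of firing times is a numerical finding. The averaging theorem does not imply it, since firing is a nonlinear event, and since the theorem covers a bounded number of relaxation times while an ISI may last exponentially many.

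In this paper we prove such a reduction for smooth diffusion models of any dimension near a subcritical Hopf bifurcation, under the assumptions (A1)--(A4) of Section~\ref{s:model}. Let $\lambda$ be the damping and $\sigma$ the noise level. The reduced model is
\begin{equation}\label{IF}
dr_t=\Big(\frac{\sigma^2}{2r_t}-\lambda r_t+\ell\, r_t^3\Big)dt+\sigma\,dB_t ,
\end{equation}
and it fires when it reaches infinity. For $\ell=0$ this is the radial OU process of \cite{DG}. The cubic term replaces the fitted hazard.

Theorem~\ref{t1}, stated in Section~\ref{s:id} and proved in Sections~\ref{s:test}--\ref{s:comp}, says that the firing times of the neuron and of \eqref{IF} agree in law and in mean, with relative error tending to zero as $(\lambda,\sigma)\to(0,0)$. When $\sigma\ge\lambda^K$ for some fixed $K$, the coefficient $\ell=\ell(\lambda)$ comes from an algebraic recursion and nothing is fitted. For smaller $\sigma$ it is adjusted by less than any power of $\lambda$. In Section~\ref{s:plane} we compute the adjustment for two-dimensional models.

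Informally, the neuron circles its rest point many times during one relaxation time $1/\lambda$, so only its amplitude matters. The unstable cycle has radius about $\sqrt{\lambda/\ell}$ and acts as a barrier of height $\lambda^2/(2\ell\sigma^2)$. If $\sigma$ is comparable to $\lambda$, the barrier is low and the ISI law is not exponential. If $\sigma\ll\lambda$, firing is rare, and any error in the barrier height is exponentiated. Ordinary averaging then misses the mean ISI, in general by an unbounded factor. Our main device is an amplitude variable whose drift is proportional to its own instantaneous variance, to all orders in $\lambda$. The rotation then affects only the speed at which the amplitude moves, and an error in that speed is not exponentiated.

Averaging on bounded intervals of slow time is classical \cite{FW}. The closest result of that kind is by Aleandri and Dai Pra \cite{AD}, who obtain the radial cubic equation in any dimension at the critical point of a supercritical Hopf bifurcation. At the other extreme one fixes the vector field and lets $\sigma\to0$. Escape through an unstable cycle was then studied formally in \cite{GT,MS}, and Berglund and Gentz \cite{BGe} found the law of the exit location for planar systems with elliptic noise under a transversality assumption. For sharp nonreversible transition times through a saddle point, see \cite{Ne} and the references there. Berglund and Landon \cite{BL} showed that the number of small oscillations between FitzHugh-Nagumo spikes is asymptotically geometric. What we add is a firing law which is uniform in both small parameters and needs neither ellipticity nor transversality. Equation \eqref{IF} plays the part, for the subcritical Hopf onset of firing, which the canonical model of \cite{EK} plays for the saddle-node onset.

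\section{The neuron model}\label{s:model}

The state of the neuron is a diffusion in $\R^d$, $d\ge2$,
\begin{equation}\label{model}
dX_t=f(X_t,\lambda)\,dt+\sigma G(X_t,\lambda)\,dB_t ,
\end{equation}
where $B$ is a standard Brownian motion of any dimension. The subthreshold region $U$ is a fixed bounded open neighborhood of $0$, and $f,G$ are $C^\infty$ near $\overline U\times\{0\}$. The firing time is
\[
T=\inf\{t: X_t\notin U\}.
\]
Unless stated otherwise $X_0=0$, so that $T$ is the ISI under the reset rule of \cite{DG}. We assume the following.
\begin{enumerate}
\item[(A1)] $f(0,\lambda)=0$, and $D_xf(0,\lambda)$ has simple eigenvalues $-\lambda\pm i\omega(\lambda)$ with $\omega(0)>0$. The other eigenvalues of $D_xf(0,0)$ have negative real part.
\item[(A2)] The Hopf bifurcation at $\lambda=0$ is subcritical: its first Lyapunov coefficient is positive.
\item[(A3)] A left eigenvector $u$ of $D_xf(0,0)$ for $i\omega(0)$ satisfies $uG(0,0)\ne0$.
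\item[(A4)] The rest point is the only solution of $\dot x=f(x,0)$ which lies in $\overline U$ for all $t\in\R$.
\end{enumerate}
Every small ball satisfies (A4), by \eqref{chet} below. The assumption also allows a large region, bounded for instance by a voltage threshold. The reduced model will not depend on $U$.

\subsection{Conductance-based models with channel noise}

In a conductance-based model, $X$ consists of the voltage and the gating variables, centered at rest. The damping $\lambda$ is a reparametrization of the input current, and $\sigma^2$ is inversely proportional to the number of channels. The voltage equation carries no noise.

If the noise is nondegenerate in the gating variables, (A3) holds automatically. Otherwise $u$ would be a multiple of the voltage coordinate, which is impossible for a nonreal eigenvalue of a real matrix. The other assumptions concern only the deterministic model. Subcritical Hopf bifurcations are known numerically for the ML model with the parameters of \cite{DG}, see \cite{RE}, and for the HH model, see \cite{Ha}. We do not repeat those computations.

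Throughout, limits are taken along an arbitrary sequence of positive $(\lambda,\sigma)\to(0,0)$. Constants $c,C>0$ do not depend on $\lambda$ or $\sigma$.

\section{The cubic approximation during quiescence}\label{s:cubic}

Choose linear coordinates $x=(z,y)\in\R^2\times\R^{d-2}$, smooth in $\lambda$, in which the Jacobian has the diagonal blocks $-\lambda+\omega(\lambda) J$ and $A(\lambda)$. Here $J$ is rotation by $\pi/2$. Put $a=GG^T$, and let $a_0$ be the $z$-block of $a(0,0)$. By (A3) we can scale $z$ so that
\[
\operatorname{tr}a_0=2 .
\]
The strong stable manifold is smooth jointly in $(y,\lambda)$, and we straighten it to $\{z=0\}$. A polynomial change of $z$ which preserves $\{z=0\}$ then removes the nonresonant quadratic and cubic terms from the $z$-equation. Near $0$ we obtain
\begin{equation}\label{nf}
\begin{aligned}
f_z&=(-\lambda+\omega(\lambda) J)z+(\ell_0+\beta J)|z|^2z+O\big(|z|(|x|^3+\lambda|x|)\big),\\
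f_y&=A(\lambda)y+O(|x|^2),
\end{aligned}
\end{equation}
with $\ell_0>0$ by (A2). We keep the names $f,G$ in these coordinates. It\^o's formula adds to the drift $\sigma^2$ times a smooth vector field, which we include in the generator but not in $f$. Multiplying $x$ and $\sigma$ by $\sqrt{\ell_0}$ makes $\ell_0=1$. We use this normalization in all proofs and restore $\ell_0$ in the theorems.

Let $P$ solve $A(0)^TP+PA(0)=-\mathrm{Id}$, and put
\[
w=\eta\, y\cdot Py,\qquad \Psi=|z|^2-w ,
\]
with $w=0$ if $d=2$. Near the origin, \eqref{nf} gives
\[
f\cdot\nabla w\le-\tfrac12\eta|y|^2+C\eta|z|^4,\qquad
f\cdot\nabla|z|^2\ge2|z|^4-3\lambda|z|^2-C|z|^2|x|^3 .
\]
Fixing first $\eta$ and then $\rho_0$ small, we get
\begin{equation}\label{chet}
f\cdot\nabla\Psi\ \ge\ |z|^4+\tfrac14\eta|y|^2-3\lambda|z|^2\ \ge\ c|x|^4-5\lambda^2,\qquad |x|\le\rho_0 .
\end{equation}

We now rescale. Put
\[
\eps^2=\max(\lambda,\sigma),\qquad \mu=\lambda/\eps^2,\qquad \delta=\sigma^2/\eps^4 ,
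\]
so that $\max(\mu,\delta)=1$. Let $L$ be the generator of $\xi=X/\eps$ in the slow time $\eps^2t$. In formulas involving $L$, the letters $z,y$ denote the components of $\xi$, and all times are slow times.

The second order part of $L$ is $\frac\delta2a(\eps\xi,\lambda):\nabla^2$. On bounded sets its drift is
\begin{equation}\label{drift}
\Big((\Omega J-\mu)z+(1+\beta J)|z|^2z+O(\eps),\quad \eps^{-2}A(0)y+O(\eps^{-1})\Big),\qquad \Omega=\omega(\lambda)/\eps^2 ,
\end{equation}
with remainders of the stated size in every $C^k$. The It\^o drift contributes $O(\eps\delta)$. On the whole ball $|\xi|\le\rho_0/\eps$, the inequalities above become
\begin{equation}\label{lyap}
Lw\le-c\,\eps^{-2}w+C(1+|z|^4),\qquad L\Psi\ge c|\xi|^4-C .
\end{equation}

\section{Identification of the integrate-and-fire model}\label{s:id}

For a function $Y$ write $\Gamma(Y)=\frac12|G^T\nabla Y|^2$. If the drift were exactly cubic and the noise isotropic, $Y=|z|^2$ would satisfy $f\cdot\nabla Y=(\ell_0Y-\lambda)\Gamma(Y)$. In general this identity can be restored to all orders by adjusting $Y$ and the single coefficient $\ell_0$. Give the coordinates of $x$ weight one and $\lambda$ weight two.

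\begin{lem}\label{lY}
There is a smooth function $\ell(\lambda)$ with $\ell(0)=\ell_0$ such that the following holds. For each $n$ there is a polynomial $Y_n(x,\lambda)$, equal to $|z|^2$ plus terms of higher weight and vanishing to second order on $\{z=0\}$, with
\[
f\cdot\nabla Y_n=(\ell(\lambda)Y_n-\lambda)\,\Gamma(Y_n)+O\big(|z|^2(|x|+\sqrt\lambda)^{n+3}\big).
\]
\end{lem}

The proof, in Appendix~\ref{aY}, computes each Taylor coefficient of $\ell(\lambda)$ from finitely many Taylor coefficients of $f$ and $G$.

Let $S(\ell)$ be the explosion time of \eqref{IF}, started from $r_0=0$ unless stated otherwise. Let $d_W$ be the $L^1$ Wasserstein distance between laws, so that $|ET-ES|\le d_W(T,S)$.

\begin{thm}\label{t1}
Assume (A1)--(A4), and let $\lambda,\sigma\downarrow0$.
\begin{enumerate}
\item[(a)] If $\sigma\ge\lambda^K$ for a fixed integer $K\ge1$, then
\[
d_W\big(T,S(\ell(\lambda))\big)=o\big(E_0S(\ell(\lambda))\big).
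\]
The same estimate holds if $X_0=(z,y)$ with $|z|=O(\eps)$ and $|y|=o(\eps)$, and \eqref{IF} starts from $r_0^2=Y_{4K+1}(X_0,\lambda)$.
\item[(b)] There is a function $\ell^*(\lambda,\sigma)$, with $\ell^*-\ell(\lambda)=O(\lambda^n)$ for every $n$, such that for $X_0=0$, and with no restriction on the relative sizes of $\lambda$ and $\sigma$,
\begin{equation}\label{main}
d_W\big(T,S(\ell^*)\big)=o\big(E_0S(\ell^*)\big).
\end{equation}
\end{enumerate}
\end{thm}

We collect the facts needed about \eqref{IF}, for $\ell$ near $1$. In slow time, $s=r^2/\eps^2$ has the generator
\[
F\mapsto 2s\,\cN F+2\delta F',\qquad\text{where}\quad \cN F=\delta F''+(\ell s-\mu)F' .
\]
With $\Phi(s)=\mu s-\ell s^2/2$, a right inverse of the generator is
\begin{equation}\label{I}
I\psi(s)=\frac1{2\delta}\int_0^s\frac{dt}t\int_0^te^{(\Phi(t)-\Phi(u))/\delta}\,\psi(u)\,du .
\end{equation}
Let $S_R$ be the hitting time of the level $R$. Then $m(R):=E_0S_R=I1(R)$, and $m:=E_0S=m(\infty)$ is finite. For $\alpha\ge0$ and $s\le R$,
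\begin{equation}\label{lt}
E_se^{-\alpha S_R}=\frac{e_\alpha(s)}{e_\alpha(R)},\qquad e_\alpha(s)=\sum_{j\ge0}\alpha^jI^j1(s)\le e^{\alpha m(s)},
\end{equation}
where the inequality is Jensen's. We also have, for large $R$,
\begin{equation}\label{1d}
m\ge c,\qquad E_sS^2\le2m^2,\qquad m-m(R)\le Cm/R .
\end{equation}
The first bound holds because the drift of $s$ is bounded on $[0,1]$, and the second is Kac's moment formula. For the third, the generator maps $1/s$ to $-2\ell+2\mu/s+2\delta/s^2$, which is at most $-1$ above some level $R_0$. From $R$, the process therefore explodes or returns to $R_0$ in mean time at most $1/R$, and it returns with probability at most $R_0/R$.

If $\delta\to0$, then $\mu=1$, and Laplace's method in \eqref{I} gives
\begin{equation}\label{kr}
m\sim\sqrt{\pi\ell\delta/2}\;e^{1/(2\ell\delta)},\qquad
\delta\log(1+m(s))=\max_{[0,s]}\Phi+O\Big(\delta\log\frac1\delta\Big)\quad(s\le\tfrac32).
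\end{equation}
In this case $S/m$ converges to the standard exponential law. Indeed, take $\alpha=\theta/m$ in $e_\alpha=1+\alpha Ie_\alpha$. We have $e_\alpha\le e^\theta$ everywhere and $e_\alpha\to1$ on $[0,\frac12]$, while $u>\frac12$ contributes $o(m)$ to $I1(\infty)$. Hence $e_\alpha(\infty)\to1+\theta$.

\section{Transfer of the integrate-and-fire martingales}\label{s:test}

Fix $n\ge1$, $R\ge3/2$ and $\alpha_0>0$. Constants in this section may depend on them. Write $\ell=\ell(\lambda)$ and $Y(\xi)=\eps^{-2}Y_n(\eps\xi,\lambda)$, so that $Y=|z|^2(1+O(\eps))$ on bounded sets. Define
\[
D_R=\{|z|^2<2R,\ Y<R,\ w<1\},\qquad \tau_R=\inf\{t:\xi_t\notin D_R\},\qquad \bar m_R=\sup_{\xi\in D_R}E_\xi\tau_R .
\]
The errors will be measured by
\[
\kappa=\frac{\eps^n}\delta+\sqrt\eps\,\log\frac1{\eps\delta}.
\]

\begin{lem}\label{ltest}
For $0\le\alpha\le\alpha_0$ there are smooth functions $\hat F_\pm$ on $\overline D_R$ with
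\begin{equation}\label{subsuper}
L\hat F_+\ge(1-C\eps)(1+\alpha\hat F_+),\qquad L\hat F_-\le(1+C\eps)(1+\alpha\hat F_-),
\end{equation}
and with the following properties.
\begin{enumerate}
\item[(i)] If $\alpha=0$, then $e^{-C\kappa}\le(1+\hat F_\pm)/(1+m(Y))\le e^{C\kappa}$. Moreover $L\hat F_+\ge c\sqrt\eps\,\delta\, e^{\Phi(Y)/\delta-C\kappa}$ where $Y\ge2\delta$.
\item[(ii)] If $\kappa\to0$ and $\alpha=\theta/m$ with $\theta$ fixed, then $1+\alpha\hat F_\pm=e_\alpha(Y)+o(1)$ uniformly.
\end{enumerate}
\end{lem}

\begin{proof}
We use perturbed test functions, an idea from \cite{PSV}. The work lies in bounding the errors uniformly in $\delta$.

\emph{Step 1: two amplitude variables.} The matrix $a_0-\mathrm{Id}$ has trace zero, so there is a quadratic form $\chi(z)$ with $\omega(0)Jz\cdot\nabla\chi=2z\cdot(a_0-\mathrm{Id})z$. By \eqref{nf},
\begin{equation}\label{chi}
\eps^2L\chi=\Gamma(Y)-2Y+O(\eps Y+\eps^2\delta).
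\end{equation}
Lemma~\ref{lY} and $\operatorname{tr}a_0=2$ give $LY=(\ell Y-\mu)\Gamma(Y)+2\delta+O(\eps^{n+1}Y+\eps\delta)$. Put
\[
Y_\pm=Y\mp\eps^{n+2}\chi,\qquad\mu_\pm=\mu\pm\eps^n,\qquad\nu_\pm=1\mp\sqrt\eps .
\]
Then \eqref{chi} also holds with $Y_\pm$ in place of $Y$, and
\begin{equation}\label{LY}
LY_\pm=(\ell Y_\pm-\mu_\pm)\Gamma(Y_\pm)+2\delta+\mathcal E_\pm,\qquad
\mathcal E_\pm=\pm2\eps^nY+O(\eps^{n+1}Y+\eps\delta).
\end{equation}
In particular $\pm\mathcal E_\pm\ge-C\eps\delta$. In Steps 2 and 3 we fix a sign and drop it from the notation, so $Y,\mu,\nu,\mathcal E$, and also $\Phi$ and $\cN$, refer to that sign.

\emph{Step 2: one-dimensional estimates.} On $[0,2R]$ let $F$ be the regular solution of
\begin{equation}\label{ode}
2s\,\cN F+2\delta\nu F'=\varphi,\qquad\varphi=1+\alpha F,\qquad F(0)=0 .
\end{equation}
Thus $F=I_\pm\varphi$, where $I_\pm$ is \eqref{I} with $\mu_\pm$ in place of $\mu$ and with an extra factor $(u/t)^{\nu-1}$ in the integrand. In particular $F'>0$. Put $N=\cN F$. We claim that
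\begin{gather}
\delta F'\le C(1+F),\qquad\varphi\le C(s+\delta)F',\label{b1}\\
s|N'|\le CF',\qquad(s+\delta)|N|+s^2|\cN N|\le C(\varphi+\delta F').\label{b2}
\end{gather}

For $s\le2\delta$, use the variable $u=s/\delta$. Equation \eqref{ode} becomes
\[
2uF_{uu}+2u(\ell\delta u-\mu)F_u+2\nu F_u=1+\alpha F .
\]
Its parameters range over a compact set with $\nu\ge\frac12$. The power series solution therefore has uniformly bounded derivatives of each order on $[0,2]$, and $F_u\ge c$ there. This gives the claim for $s\le2\delta$.

Now let $s\ge2\delta$, and put $H=2sN=\varphi-2\delta\nu F'$. The bound on $N$ is immediate. From $\delta F''=N-(\ell s-\mu)F'$ we get $\delta^2|F''|\le C(\varphi+\delta F')$ on $[s-\delta,s]$. At some point of this interval $\delta F'\le F(s)$, so Gronwall's inequality gives the first bound in \eqref{b1}. It implies $\delta\varphi'\le C\varphi$. Restricting the integral for $F'(s)$ to $u\in[s-\delta,s]$ then gives the second bound in \eqref{b1}.

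It follows that $|N|\le CF'$, hence $\delta|F''|\le CF'$ and $|H'|\le CF'$. Since $2sN'=H'-2N$, we obtain $s|N'|\le CF'$. Finally,
\[
s^2|\cN N|\le s|\cN H|+\delta|H'|+C|H|,\qquad\cN H=\alpha N-2\delta\nu(N'-\ell F'),
\]
which completes the proof of \eqref{b2}.

\emph{Step 3: the test functions.} Set
\[
\hat F=F(Y)-\eps^2\chi\,N(Y).
\]
By \eqref{b1} and \eqref{b2}, $\hat F=F(Y)+O(\eps^2)(1+F(Y))$, and so $1+\alpha\hat F=\varphi(Y)(1+O(\eps^2))$. Write $\Gamma=\Gamma(Y)$. By \eqref{LY},
\begin{align*}
LF(Y)&=\Gamma N+(2\delta+\mathcal E)F',\\
L(\chi N(Y))&=N\,L\chi+\chi\big(\Gamma\,\cN N+(2\delta+\mathcal E)N'\big)+\delta N'\,\nabla\chi\cdot a\nabla Y .
\end{align*}
Each of $\chi$, $\Gamma$ and $\nabla\chi\cdot a\nabla Y$ is $O(Y)$. By \eqref{chi}, the corrector replaces $\Gamma N$ by $2YN$. Using \eqref{ode} and \eqref{b2} we find
\[
L\hat F=\varphi+2\delta(1-\nu)F'+\mathcal EF'\,(1+O(\eps^2))+O(\eps)(\varphi+\delta F').
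\]
Since $1-\nu=\pm\sqrt\eps$ and $\pm\mathcal E\ge-C\eps\delta$, this gives
\begin{equation}\label{gain}
\pm(L\hat F-\varphi)\ge-C\eps\varphi+\sqrt\eps\,\delta F' ,
\end{equation}
which proves \eqref{subsuper}.

\emph{Step 4: return to the unperturbed parameters.} For nonnegative nondecreasing $\psi$,
\begin{equation}\label{II}
e^{-C\kappa}I\psi\le I_\pm\psi\le e^{C\kappa}I\psi .
\end{equation}
To see this, compare the inner integrals. For $u\ge\eps\delta t$ the integrands differ by a factor $e^{O(\kappa)}$. The range $u\le\eps\delta t$ contributes at most $Ce^{C\kappa}\eps\delta t\,\psi(\eps\delta t)e^{\Phi(t)/\delta}$ to the perturbed integral, and the same without $e^{C\kappa}$ to the unperturbed one. The range $\eps\delta t\le u\le\delta t$ contributes at least $c\,\delta t\,\psi(\eps\delta t)e^{\Phi(t)/\delta}$ to the unperturbed one. As $\eps\le\kappa$, \eqref{II} follows.

By \eqref{b1}, replacing the argument $Y_\pm$ by $Y$ changes $1+F$ and $\varphi$ by factors $e^{O(\kappa)}$. This gives the first part of (i). The second part follows from \eqref{gain} on restricting the integral for $F'$ to $u\le\delta$.

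Iterating \eqref{II} shows that $\varphi=\sum_j\alpha^jI_\pm^j1$ lies between $e_{\alpha'}$ and $e_{\alpha''}$, where $\alpha'=\alpha e^{-C\kappa}$ and $\alpha''=\alpha e^{C\kappa}$. Since $e_\alpha$ is increasing and convex in $\alpha$, and $e_{2\alpha}\le e^{2\theta}$, we obtain (ii).
\end{proof}

Dynkin's formula for $\hat F_+$ with $\alpha=0$ gives
\begin{equation}\label{mbar}
\bar m_R\le2e^{C\kappa}(1+m(R))\le e^{C/\delta}.
\end{equation}
This excludes exits in the stable directions. Consider $Z=\exp(\gamma(w-1)/(\eps^2\delta))$ with $\gamma>0$ small and fixed. By \eqref{lyap} and $|\nabla w|^2\le Cw$, on $D_R$ we have
\[
LZ\le\frac{\gamma Z}{\eps^2\delta}\big(C-c\,\eps^{-2}w\big)\le\frac C{\eps^2\delta}\,e^{-\gamma/(2\eps^2\delta)} .
\]
Together with \eqref{mbar}, this yields
\begin{equation}\label{side}
P_\xi\big(Y(\xi_{\tau_R})=R\big)\to1\quad\text{uniformly for }\xi\in D_R\text{ with }w\le\tfrac12 .
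\end{equation}

\section{The firing mechanism}\label{s:fire}

We next show that the neuron fires soon after its amplitude becomes large on the scale $\eps$. This is why explosion is the right firing rule for \eqref{IF}.

\begin{lem}\label{lfire}
(i) There are $R_1$ and $C$ such that for each fixed $R\ge R_1$, uniformly for $\xi\in D_R$ with $w\le\frac12$,
\[
E_\xi(T-\tau_R)\le(C/R+o(1))(1+\bar m_{R_1}).
\]
(ii) If $\delta\to0$ and $\bar m_{3/2}\to\infty$, then $E_0T\le(1+o(1))\bar m_{3/2}$.
\end{lem}

\begin{proof}
Consider first the deterministic flow at $\lambda=0$. For all small $\rho$, every orbit starting with $|x|=\rho$ and $\Psi\ge0$ leaves $\overline U$. Otherwise there would be points $x_j\to0$, $x_j\neq0$, with $\Psi(x_j)\ge0$, whose forward orbits stay in $\overline U$. By \eqref{chet} these orbits reach $|x|=\rho_0$, and the times they need tend to infinity. A limit of their time translates contradicts (A4).

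Fix such a small $\rho$. By (A4) again, for any $\rho'>0$, every orbit in $\overline U$ either leaves $\overline U$ or enters $\{|x|<\rho'\}$. By compactness both statements hold within a bounded time. Hence they hold for \eqref{model}, within slow time $O(\eps^2)$, with probability $1-o(1)$.

Put $M=\sup_{x\in U}E_x(T\wedge t)$ for an arbitrary finite $t$. By \eqref{lyap} and $|\xi|^2\ge\Psi$, there is $R_0$ such that, on $\{\Psi\ge R_0,\ |\xi|\le\rho/\eps\}$,
\[
L(1/\Psi)\le\Psi^{-2}\big(-c|\xi|^4+C+C|\xi|^2/\Psi\big)\le-c .
\]
Start in this set with $\Psi\ge R'>R_0$. The process leaves it in mean time at most $C/R'$, and does so through $\Psi=R_0$ with probability at most $R_0/R'$. Otherwise it reaches $|\xi|=\rho/\eps$ with $\Psi>0$. For such starting points, therefore,
\begin{equation}\label{esc}
E(T\wedge t)\le C/R'+o(1)+(R_0/R'+o(1))M .
\end{equation}

Take $R'=10R_0$ and $R_1=R'+2$. From any point of $U$, the process first fires or enters $\{|\xi|<\rho'/\eps\}$, as above. On $\{\Psi<R',\ w>\frac12,\ |\xi|<\rho/\eps\}$ we have $|z|^4\le C+C\rho^2\eps^{-2}w$. As $\rho$ is small, \eqref{lyap} gives $Lw\le-c\eps^{-2}w$ there. The process thus leaves this set in bounded mean time. It leaves through $|\xi|=\rho/\eps$, where $w\ge c\rho^2/\eps^2$, with probability at most $C(\rho'/\rho)^2$, and we choose $\rho'$ to make this at most $1/10$.

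In the remaining cases either $\Psi\ge R'$, or the process is in $D_{R_1}$ with $w\le\frac12$. In the latter case it leaves $D_{R_1}$ in mean time at most $\bar m_{R_1}$, and by \eqref{side} it then has $\Psi\ge R'$ with probability $1-o(1)$. With \eqref{esc} we get
\[
M\le C+\bar m_{R_1}+(\tfrac15+o(1))M ,
\]
so $M\le C(1+\bar m_{R_1})$ for every $t$. Part (i) now follows from \eqref{side} and from \eqref{esc} with $R'=R-2$.

For (ii), note that if $\delta\to0$, then on $D_R$ the process $|z|^2$ has drift $2|z|^2(|z|^2-1)+o(1)$ and quadratic variation $O(\delta)$ per unit time. Consequently,
\begin{equation}\label{det}
\text{from }\{Y\ge\tfrac54\}\text{ the process leaves }D_R\text{ within a time }C_R,\text{ with probability }1-o(1).
\end{equation}
So $\bar m_R\le\bar m_{3/2}+C_R+o(1)\bar m_R$, that is, $\bar m_R\sim\bar m_{3/2}$ for each fixed $R$. Apply (i) and let $R\to\infty$.
\end{proof}

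\section{Comparison of firing times}\label{s:comp}

\subsection{Noise of polynomial size}

We prove Theorem~\ref{t1}(a). Here $\delta\ge\eps^{4K}$, so the choice $n=4K+1$ gives $\kappa\to0$. Let $\xi$ be the starting point, let $s=Y(\xi)$, and fix a large $R$.

Apply Dynkin's formula to $\hat F_\pm$ with $\alpha=0$. Lemma~\ref{ltest}(i), \eqref{side} and $m\ge c$ give
\[
E_\xi\tau_R=m(R)-m(s)+o(m)=E_sS_R+o(m).
\]
Next let $\alpha=\theta/m$. By \eqref{subsuper}, the processes $e^{-(1\mp C\eps)\alpha t}(1+\alpha\hat F_\pm(\xi_t))$, stopped at $\tau_R$, are a bounded submartingale and a bounded supermartingale. Since $\alpha E\tau_R$ is bounded, the factors $1\mp C\eps$ change the Laplace transform of $\tau_R$ by $o(1)$. Optional stopping, Lemma~\ref{ltest}(ii), \eqref{side} and \eqref{lt} give
\[
E_\xi e^{-\theta\tau_R/m}=\frac{e_\alpha(s)}{e_\alpha(R)}+o(1)=E_se^{-\theta S_R/m}+o(1).
\]

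By Lemma~\ref{lfire}(i), \eqref{mbar} and \eqref{1d}, the nonnegative variables $T-\tau_R$ and $S-S_R$ have means at most $(C/R+o(1))m$. Letting $R\to\infty$, we see that the means and the Laplace transforms of $T/m$ and $S/m$ differ by $o(1)$.

The variables $S/m$ are uniformly integrable by \eqref{1d}. Along any subsequence on which $S/m$ converges in law, $T/m$ has the same limit, and both means converge to the mean of that limit. For nonnegative variables this is convergence in $d_W$. \qed

\subsection{Weaker noise}

\begin{lem}\label{lweak}
Suppose that $\delta=O(\eps^j)$ for every $j$. Then $T/E_0T$ converges to the standard exponential law, and $\delta\log E_0T=1/(2\ell(\lambda))+O(\eps^n)$ for every $n$.
\end{lem}

\begin{proof}
Fix $n$, and write $D,\tau,\bar m$ for the objects with $R=3/2$. We use $\hat F_\pm$ with $\alpha=0$. Now $\delta\kappa=O(\eps^n)$, so Dynkin's formula, Lemma~\ref{ltest}(i), \eqref{side} and \eqref{kr} give
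\begin{equation}\label{log}
\delta\log E_0\tau=\frac1{2\ell}+O(\eps^n),\qquad\delta\log\bar m=\frac1{2\ell}+O(\eps^n).
\end{equation}
As in \cite{Day}, the exponential law will follow once the starting point is shown to be forgotten. Since the noise may be degenerate, we show this by coupling.

\emph{Occupation times.} Fix a small $s_0>0$, and let $D^0=D\cap\{Y\le s_0/2,\ w\le\frac12\}$. For fixed $s\in(0,\frac14)$ we have $\Phi\ge\Phi(s)$ on $[s,\frac32]$. The lower bound for $L\hat F_+$ in Lemma~\ref{ltest}(i) therefore gives
\begin{equation}\label{occ}
E_\xi\int_0^{t\wedge\tau}1\{Y\ge s\}\,du\le e^{-(\Phi(s)-o(1))/\delta}\,E_\xi\big(1+\hat F_+(\xi_{t\wedge\tau})\big).
\end{equation}
For $s=s_0/2$ and $t=\infty$, the right side is $o(\bar m)$ by \eqref{log}. By \eqref{lyap}, $E_\xi\int_0^\tau w\,du\le C\eps^2(1+\bar m)$. Hence
\begin{equation}\label{occ1}
\sup_{\xi\in D}E_\xi\int_0^\tau1\{\xi_u\notin D^0\}\,du=o(\bar m).
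\end{equation}

For $\xi\in D^0$ we can say more. We have $1+\hat F_+\le e^{o(1)/\delta}(1+\hat F_-)$ and
\[
E_\xi\big(1+\hat F_-(\xi_{t\wedge\tau})\big)\le e^{(\Phi(s_0/2)+o(1))/\delta}+2t .
\]
With \eqref{side}, this shows that $P_\xi(\tau\le1/\delta)\to0$. With \eqref{occ}, it gives
\begin{equation}\label{occ2}
E_\xi\int_0^{t\wedge\tau}1\{Y\ge s_0\}\,du\le e^{-c/\delta}(1+t).
\end{equation}

\emph{Coupling.} Drive two solutions $\xi_t,\xi'_t$, started at distinct points of $D^0$, by the same Brownian motion, and let $\tau,\tau'$ be their exit times. Use the norm $\|v\|^2=|v_z|^2+\eta_1v_y\cdot Pv_y$. By \eqref{drift}, the Jacobian $\mathsf B$ of the drift satisfies, on $\{|z|^2\le3,\ w\le1\}$,
\[
2\langle v,\mathsf Bv\rangle\le\big(-2+C|z|^2+C\eta_1+o(1)\big)|v_z|^2-c\eta_1\eps^{-2}|v_y|^2 .
\]
For $\eta_1$ and $s_0$ small, this is at most $-\|v\|^2$ on the convex set $\{|z|^2\le2s_0,\ w\le1\}$. Elsewhere it is at most $C\|v\|^2$. The diffusion coefficient has Lipschitz constant $O(\eps\sqrt\delta)$. So for $t\le\tau\wedge\tau'$, It\^o's formula gives
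\[
\log\|\xi_t-\xi_t'\|\le C-t/3+C\,O_t+\mathcal M_t .
\]
Here $O_t$ is the time during which either solution has $Y\ge s_0$, and $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle_t\le C\delta\,dt$.

With probability $1-o(1)$ we have $\mathcal M_t\le1+t/12$ for all $t$, and $1/\delta\le\tau\wedge\tau'\le e^{1/\delta}$. Apply \eqref{occ2} and Markov's inequality at the $O(1/\delta)$ times $1,2,4,\dots$ up to $2e^{1/\delta}$. With probability $1-o(1)$ this gives $C\,O_t\le(1+t)/12$ for all $t\le\tau\wedge\tau'$. The two solutions are therefore at distance $o(1)$ when the first one leaves $D$.

By \eqref{side} and \eqref{det}, $|\tau-\tau'|\le C$ with probability $1-o(1)$. Both times have second moment at most $2\bar m^2$, so $E\tau-E\tau'=o(\bar m)$, uniformly over starting points in $D^0$.

\emph{Conclusion.} By \eqref{occ1} and the strong Markov property, $\bar m\le\sup_{D^0}E_\xi\tau+o(\bar m)$. Thus $E_\xi\tau\sim\bar m$ uniformly on $D^0$. Let $\mathcal G\psi(\xi)=E_\xi\int_0^\tau\psi(\xi_u)\,du$. We have $\mathcal G^j1\le\bar m^j$ on $D$, and by \eqref{occ1} and induction $\mathcal G^j1\sim\bar m^j$ uniformly on $D^0$. Kac's formula $E_0\tau^j=j!\,\mathcal G^j1(0)$ shows that $\tau/\bar m$ is asymptotically exponential. Finally, $E_0(T-\tau)=o(\bar m)$ by Lemma~\ref{lfire}(ii).
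\end{proof}

We can now prove Theorem~\ref{t1}(b). By a diagonal argument, part (a) with $X_0=0$ holds on $\{\sigma\ge\lambda^{K(\lambda)}\}$ for some function $K(\lambda)$ which tends to infinity as $\lambda\to0$. On this set put $\ell^*=\ell(\lambda)$.

On its complement Lemma~\ref{lweak} applies. The mean $E_0S(\ell)$ is continuous in $\ell$. By \eqref{kr} and Lemma~\ref{lweak}, there is therefore $\ell^*$ with $E_0S(\ell^*)=E_0T$, and $\ell^*-\ell(\lambda)=O(\lambda^n)$ for every $n$. After division by their common mean, both times converge to the standard exponential law. This gives \eqref{main}. \qed

\section{The firing rate of a two-dimensional model}\label{s:plane}

For very weak noise, $\ell^*$ was defined by matching means. When $d=2$ it can be computed from deterministic quantities, because the barrier can then be resolved according to the phase at which the neuron climbs it.

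\begin{thm}\label{t2}
Assume (A1)--(A4) and $d=2$. There are continuous functions $\Delta_\lambda$ on $[0,1]$, independent of $\sigma$ and defined in \eqref{Delta}, with $\Delta_\lambda\sim\lambda^2/(2\ell_0)$ uniformly, such that
\begin{equation}\label{rate}
\frac1{E_0T}\sim\frac{\lambda^2}\sigma\sqrt{\frac2{\pi\ell_0}}\int_0^1e^{-\Delta_\lambda(\vartheta)/\sigma^2}d\vartheta\qquad\text{as }\lambda\to0\text{ and }\sigma/\lambda\to0 .
\end{equation}
Relation \eqref{main} holds as $\lambda,\sigma\downarrow0$ with $\ell^*$ defined by
\[
\exp\Big(-\frac{\lambda^2}{2\ell^*\sigma^2}\Big)=\int_0^1e^{-\Delta_\lambda(\vartheta)/\sigma^2}d\vartheta .
\]
If $f$ and $G$ are real analytic near $(0,0)$, there is $c>0$ such that, for $\sigma\ge e^{-c/\lambda}$, relation \eqref{main} also holds with $\ell^*=\lambda^2/(2\min\Delta_\lambda)$, which does not depend on $\sigma$.
\end{thm}

\subsection{The barrier as a function of phase}

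Let $\delta\to0$, so that $\eps^2=\lambda$. Write $L=b\cdot\nabla+\delta\cK$, where $\cK=\frac12a:\nabla^2+b_1\cdot\nabla$ and $b_1=O(\eps)$. The coefficients $b,a,b_1$ do not depend on $\delta$. Let $(r,\theta)$ be polar coordinates for $z$. Fix a small $\rho_1\le1/20$, and put $r_*=3\rho_1/4$.

The Hamilton-Jacobi equation of large deviation theory is
\begin{equation}\label{HJ}
b\cdot\nabla V+\tfrac12\nabla V\cdot a\nabla V=0 .
\end{equation}
It has one solution attached to the rest point and another attached to the unstable cycle. That these need not match was pointed out in \cite{GT}. The next lemma is proved in Appendix~\ref{aHJ}.

\begin{lem}\label{lHJ}
For small $\eps$ there are functions $V,W,h,u_0,u_1$, independent of $\delta$, as follows.
\begin{enumerate}
\item[(i)] $V$ solves \eqref{HJ} on $\{r\le\frac12\}$, with $V(0)=0$ and $\nabla V(0)=0$. The function $W=-h^2/2$ solves \eqref{HJ} on $\{\rho_1/2\le r\le2\}$. As $\eps\to0$, $V\to r^2-r^4/2$ and $h\to r^2-1$ in every $C^k$.
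\item[(ii)] On $\{r\le\frac14\}$, the functions $u_0,u_1$ are bounded in $C^2$ and $u_0\to0$ uniformly. There $p_0=\exp(-V/\delta+u_0+\delta u_1)$ satisfies $L^*p_0=(c_\eps\delta+O(\delta^2))p_0$, with a bounded constant $c_\eps$.
\item[(iii)] In the analytic case, $V$ and $W$ on the ray $\theta=0$ extend to uniformly bounded holomorphic functions of $r$ on a fixed disc around $r_*$.
\end{enumerate}
\end{lem}

Put $M=V-W$, so that $M\to\frac12$ in every $C^k$. Subtracting the two copies of \eqref{HJ} gives
\[
v\cdot\nabla M=0,\qquad v=b+\tfrac12a\nabla(V+W).
\]
The field $v-\Omega Jz$ converges, and the rotation average of its limit has radial part $r(1-r^2)$. The return map of $v$ to the ray $\theta=0$ is therefore
\[
\Pi(r)=r+\frac{2\pi}\Omega\big(r(1-r^2)+o(1)\big).
\]
Each orbit crossing the annulus $\mathcal A=\{\rho_1\le r\le2\rho_1\}$ meets the segment $\Sigma=[r_*,\Pi(r_*))$ of this ray exactly once. We define
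\begin{equation}\label{Delta}
\Delta_\lambda(\vartheta)=\frac{\lambda^2}{\ell_0}\,M\big(r_*+\vartheta|\Sigma|,\,0\big),\qquad
k=\sqrt{\frac2{\pi\delta}}\;\frac1{|\Sigma|}\int_\Sigma e^{-M/\delta}\,dr .
\end{equation}
In slow time, \eqref{rate} says that $kE_0T\to1$. Note that $k=\exp((-\frac12+o(1))/\delta)$. Phase averages of this kind were derived formally for periodically forced systems in \cite{SDG}.

\subsection{The firing probability and a soft threshold}

Let $\Theta$ be the standard normal distribution function. In the spirit of \cite{BLM}, we approximate the probability of firing by $q=\Theta((h+\delta u)/\sqrt\delta)$. Equation \eqref{HJ} for $W$ says that $b\cdot\nabla h=\frac12h\,\nabla h\cdot a\nabla h$. Hence
\begin{gather*}
Lq=\sqrt\delta\;\Theta'\Big(\frac{h+\delta u}{\sqrt\delta}\Big)\big(\mathcal Su+\cK h+O(\delta)\big),\\
\mathcal Su=(b+a\nabla W)\cdot\nabla u-\tfrac12(\nabla h\cdot a\nabla h)\,u .
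\end{gather*}
For $u$ a function of $s=r^2$, the expression $\mathcal Su+\cK h$ converges, and the angular mean of its limit is $2s((1-s)u)'+2$. This mean equals $\pm2\eta_2$ for $u=(1\mp\eta_2)\log s/(s-1)$. Since $\mathcal S-\Omega\,\partial_\theta$ has bounded coefficients, adding $\Omega^{-1}$ times a fixed smooth function to $u$ cancels the angular oscillation up to $o(1)$.

Letting $\eta_2\to0$ slowly enough, we obtain functions $q_\pm$ with
\begin{equation}\label{q}
\pm Lq_\pm\ge\delta\,e^{W/\delta}\qquad\text{for }\rho_1/2\le r\le2 .
\end{equation}

Let $\gamma(r)$ be smooth and nondecreasing, equal to $0$ for $r\le\rho_1$ and to $1$ for $r\ge2\rho_1$. The functions
\[
g_\pm=L(\gamma q_\pm)-\gamma Lq_\pm=q_\pm L\gamma+\delta\nabla\gamma\cdot a\nabla q_\pm
\]
are supported in $\mathcal A$. They play the role of a firing hazard, although they may change sign. As $\gamma$ is radial, they contain no factor $\Omega$. The tail asymptotics of $\Theta$, together with $\nabla M\to0$, give
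\begin{equation}\label{g}
g_\pm=\sqrt{\frac\delta{2\pi}}\;e^{W/\delta}\big(B_0\,v\cdot\nabla\gamma+o(1)\big),\qquad B_0=\frac1{r^2(1-r^2)} .
\end{equation}
Also $\|g_\pm\|_{C^1}\le ke^{5\rho_1^2/\delta}$.

Let $\zeta(r)\in[0,1]$ be a smooth cutoff, equal to $1$ for $r\le4\rho_1$ and to $0$ for $r\ge5\rho_1$. Let $p$ be the probability density proportional to $\zeta p_0$. By Laplace's method, $\int\zeta p_0\sim\pi\delta$. We claim that
\begin{equation}\label{flux}
\int pg_\pm\sim k,\qquad\int p|g_\pm|\le Ck .
\end{equation}
Parametrize a neighborhood of $\mathcal A$ by the points $z_t(r)$, where $z_t$ is the flow of $v$, $r\in\Sigma$, and $t$ runs over a fixed bounded interval. The averaged limit of $v$ preserves the measure $B_0\,dz$. By Liouville's formula and averaging, the area element is therefore
\[
dz=(1+o(1))\,\Omega r_*\,\frac{B_0(r_*)}{B_0(z_t)}\,dr\,dt .
\]
Along each orbit $M$ is constant, while $v\cdot\nabla\gamma$ is bounded and has time integral $1$. Since $\Omega r_*B_0(r_*)|\Sigma|\to2\pi$, we get
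\[
\int_{\mathcal A}\big(B_0\,v\cdot\nabla\gamma+o(1)\big)e^{-M/\delta}dz\sim\frac{2\pi}{|\Sigma|}\int_\Sigma e^{-M/\delta}dr ,
\]
and $\int_{\mathcal A}e^{-M/\delta}dz$ is of the same order. With \eqref{g} this proves \eqref{flux}.

\subsection{Proof of Theorem \ref{t2}}

Multiply by $\zeta(r/2)$ both the difference between the drift and $(\Omega J-1)z$, and the nonconstant part of the diffusion coefficient. This gives a diffusion on $\R^2$ whose generator equals $L$ on the support of $\zeta$. Let $P_t$ be its semigroup. Since $\rho_1$ is small, two solutions driven by the same noise satisfy $E|Z_t-Z'_t|^2\le e^{-t}|Z_0-Z'_0|^2$. Hence
\begin{equation}\label{contr}
\|\nabla P_tg_\pm\|_\infty\le e^{-t/2}\|\nabla g_\pm\|_\infty .
\end{equation}

Where $\zeta$ is not locally constant we have $V\ge15\rho_1^2$. Lemma~\ref{lHJ}(ii) thus gives $L^*p=(c_\eps\delta+O(\delta^2))p+O(e^{-14\rho_1^2/\delta})$. Since $\int L^*p=0$, it follows that $c_\eps=O(\delta)$. Apply Gronwall's inequality to $t\mapsto\int pP_t\psi$ for smooth $\psi\ge0$, and then, by approximation, for the positive and negative parts of $g_\pm$. At $t=1/\delta$ this yields
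\[
\Big|\int pP_tg_\pm-\int pg_\pm\Big|\le C\delta\int p|g_\pm|+e^{-13\rho_1^2/\delta}\|g_\pm\|_\infty=o(k).
\]
With \eqref{flux} and \eqref{contr}, we conclude that $P_{1/\delta}\,g_\pm=k(1+o(1))$ uniformly on the support of $\zeta$.

On $D=D_{3/2}$ define
\[
Q_\pm=\gamma q_\pm+\zeta\int_0^{1/\delta}P_tg_\pm\,dt .
\]
Then $LQ_\pm=\gamma Lq_\pm+\zeta P_{1/\delta}\,g_\pm+\mathcal R_\pm$, where $\mathcal R_\pm$ collects the terms containing derivatives of $\zeta$. It is supported in $\{r\ge4\rho_1\}$, and $|\mathcal R_\pm|\le ke^{6\rho_1^2/\delta}$ by \eqref{contr}. On $D\cap\{r\ge4\rho_1\}$, \eqref{q} gives $\pm Lq_\pm\ge ke^{14\rho_1^2/\delta}$. Therefore, throughout $D$,
\[
LQ_+\ge k(1-o(1)),\qquad LQ_-\le k(1+o(1)).
\]
Moreover $-o(1)\le Q_\pm\le1+o(1)$, $Q_\pm(0)\to0$, and $Q_\pm\to1$ on $\partial D$. Dynkin's formula gives
\[
1-o(1)\le kE_0\tau_{3/2}\le k\bar m_{3/2}\le1+o(1),
\]
and Lemma~\ref{lfire}(ii) proves \eqref{rate}.

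The stated $\ell^*$ tends to $\ell_0$. If $\delta\to0$, then $E_0S(\ell^*)\sim E_0T$ by \eqref{rate} and \eqref{kr}. Both times are asymptotically exponential, by Theorem~\ref{t1} and the end of Section~\ref{s:id}, so \eqref{main} holds. If $\delta\ge c$, replacing $\ell(\lambda)$ by $\ell^*$ multiplies the kernel in \eqref{I} by $1+o(1)$ on bounded sets. Then \eqref{main} follows from \eqref{lt}, \eqref{1d} and Theorem~\ref{t1}(a). Every sequence has a subsequence of one of these two kinds.

In the analytic case we use an argument familiar from separatrix splitting, see \cite{FS}. The function $M(r,0)-M(r_*,0)$ is holomorphic and bounded on a fixed disc around $r_*$, and it vanishes at every iterate $\Pi^j(r_*)$ in that disc. At least $c/\lambda$ of these zeros lie in the concentric disc of one quarter the radius. Dividing by their Blaschke factors, we find that the function is $O(e^{-c'/\lambda})$ on the smaller disc, which contains $\Sigma$. For $\sigma\ge e^{-c'/(3\lambda)}$ the oscillation of $\Delta_\lambda$ is thus $o(\sigma^2)$, and the previous paragraph applies with $\ell^*=\lambda^2/(2\min\Delta_\lambda)$. \qed

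\section{Discussion}

Close to a subcritical Hopf bifurcation, and under (A1)--(A4), the time from rest to firing has asymptotically the law of a one-dimensional IF model. Up to a change of time scale, that law has the single parameter $\ell\sigma^2/\lambda^2$, whatever the number of channel types. Since $\sigma^2$ is inversely proportional to the number of channels, \eqref{I} gives the relation between channel number and mean ISI whose use was suggested in \cite{DG}. That paper also asks how the reduced model should be restarted when the neuron reenters the quiescent region. For $\sigma\ge\lambda^K$ and a reentry point $x$ as in Theorem~\ref{t1}(a), the answer is $r^2=Y_{4K+1}(x,\lambda)$.

The cubic term cannot be replaced by a threshold at the unstable cycle. For $\sigma\ll\lambda$, the logarithm of the mean slow time which the radial OU process needs to reach $r^2=\lambda/\ell_0$ is asymptotic to $\lambda^2/(\ell_0\sigma^2)$, twice the true value. This agrees with the observation in \cite{DG} that such a threshold gives ISIs which are too long.

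Nor can $\ell(\lambda)$ be replaced by $\ell_0$, as ordinary averaging would do. For isotropic noise and radial drift $-\lambda r+r^3+\ell_1r^5$, the barrier is $(\lambda^2/2-\ell_1\lambda^3/3+O(\lambda^4))/\sigma^2$. If $\ell_1\ne0$, ignoring the quintic term changes the mean ISI by an unbounded factor once $\sigma^2\ll\lambda^3$.

The results are limit theorems as $\lambda\to0$, and they give no numerical error bound at the damping $\lambda/\omega\approx0.12$ used in the simulations of \cite{DG}. They concern diffusion models of channel noise, and they describe the quiescent period, not the length of a burst on the large limit cycle. For $d>2$ and noise below every power of $\lambda$, we have located $\ell^*$ to all orders in $\lambda$ but have not obtained a formula like \eqref{rate}.

\appendix

\section{The amplitude variable}\label{aY}

We prove Lemma~\ref{lY}, with $\ell_0=1$. Let $\mathcal I$ be the space of formal power series in $(x,\lambda)$ which vanish to second order on $\{z=0\}$. Since $f_z$ vanishes on $\{z=0\}$, the defect
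\[
\mathcal D=f\cdot\nabla Y-(\ell Y-\lambda)\Gamma(Y)
\]
belongs to $\mathcal I$ whenever $Y$ does.

The operator $\Lambda=\omega(0)Jz\cdot\nabla_z+A(0)y\cdot\nabla_y$ preserves $\mathcal I$ and the weight. Its eigenvalues on polynomials of positive degree in $y$ have negative real part, and on polynomials in $z$ it generates rotations. Hence each homogeneous element of $\mathcal I$ is the sum of an element of $\Lambda\mathcal I$ and a \emph{resonant} part $2s\,\pi(s,\lambda)$, where $s=|z|^2$ and $\pi$ is a polynomial.

Start with $Y=s$ and $\ell=1$. By \eqref{nf}, $\mathcal D$ begins at weight $4$, with the term $(s-\lambda)(2s-2z\cdot a_0z)$. This has no resonant part, because $\operatorname{tr}a_0=2$.

Suppose that $\mathcal D$ begins at weight $k\ge4$. Adding to $Y$ a term $Y^{(k)}\in\mathcal I$ of weight $k$ changes $\mathcal D$ by $\Lambda Y^{(k)}$ and by terms of higher weight. So only the resonant part needs attention. It can occur only for $k=2j+2$ with $j\ge2$, and $\pi$ is then homogeneous of degree $j$ in $(s,\lambda)$.

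Replace $Y$ by $Y+\psi(Y,\lambda)$, with $\psi$ homogeneous of degree $j$, and replace $\ell$ by $\ell+c_j\lambda^{j-1}$. The term $f\cdot\nabla Y$ is multiplied by $1+\partial_s\psi$, and $\Gamma(Y)$ by $(1+\partial_s\psi)^2$. Using $f\cdot\nabla Y=\mathcal D+(\ell Y-\lambda)\Gamma(Y)$, we find that, up to terms of weight greater than $k$, the defect changes by
\[
-2\,(z\cdot a_0z)\;\partial_s\Big[(s-\lambda)\psi(s,\lambda)+\tfrac12c_j\lambda^{j-1}s^2\Big].
\]
The resonant part of $z\cdot a_0z$ is $s$. We must therefore solve
\[
(s-\lambda)\psi(s,\lambda)=\int_0^s\pi(u,\lambda)\,du-\tfrac12c_j\lambda^{j-1}s^2 .
\]
The choice $c_j=2\int_0^1\pi(u,1)\,du$ makes the right side vanish at $s=\lambda$. So $\psi$ is a polynomial, and $\psi(0,\lambda)=0$, which keeps $Y$ in $\mathcal I$.

This step changes $Y$ only at weights $\ge k-2$, so the procedure converges to a formal solution of $\mathcal D=0$. By Borel's lemma we can choose a smooth $\ell(\lambda)$ with the resulting Taylor series. Let $Y_n$ consist of the terms of $Y$ of weight at most $n+4$. Its defect is a smooth function which vanishes to second order on $\{z=0\}$ and whose Taylor series begins at weight at least $n+5$. Taylor's formula gives the stated remainder. \qed

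\section{Solutions of the Hamilton-Jacobi equation}\label{aHJ}

We prove Lemma~\ref{lHJ}, using two classical facts.

The first is periodic averaging \cite{SVM}. Let $F_\eps(t,x)$ be $2\pi$-periodic in $t$ and converge locally, with all $x$-derivatives, to $F$. As $\Omega\to\infty$ and $\eps\to0$, the flow of $\dot x=F_\eps(\Omega t,x)$ converges on bounded time intervals to the flow of the time average of $F$. Gronwall's inequality bounds all spatial derivatives of the flows, so the convergence holds in every $C^k$. In a rotating frame, this applies to vector fields of the form $\Omega Jz+F_\eps(z)$.

The second is that a hyperbolic fixed point of a diffeomorphism, and compact pieces of its stable and unstable manifolds, depend continuously on the map in the $C^k$ topology \cite{PM}. For holomorphic maps converging uniformly on a complex neighborhood, the same contraction proof gives holomorphic graphs converging uniformly on a fixed complex neighborhood. Part (iii) follows by applying this version to the two constructions below.

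\emph{The function $V$.} Consider the Hamiltonian $\mathcal H(z,p)=b\cdot p+\frac12p\cdot ap$. Take its flow at a time which is a multiple of $2\pi/\Omega$ and tends to $1$. This map converges to the time-one map of the averaged Hamiltonian
\[
\big(-z+(1+\beta J)|z|^2z\big)\cdot p+\tfrac12|p|^2 .
\]
For the latter, the origin is hyperbolic, and its unstable manifold contains the graph of $\nabla(r^2-r^4/2)$ over $\{r<1\}$. So for small $\eps$, a piece of the unstable manifold of the origin for $\mathcal H$ is a nearby graph over $\{r\le\frac12\}$. It is Lagrangian and lies in $\{\mathcal H=0\}$. It is thus the graph of $\nabla V$ for a solution $V$ of \eqref{HJ}.

\emph{The function $W$.} In polar coordinates, $\mathcal H-\Omega p_\theta$ converges in every $C^k$. On compact sets with $r>0$, the equation $\mathcal H=0$ can therefore be solved as $p_\theta=-\Omega^{-1}K_\eps(r,\theta,p_r)$, with $K_\eps(r,\theta,0)=0$. The functions $K_\eps$ converge, and the angular mean of their limit is
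\[
(r^3-r)p_r+\tfrac12p_r^2 .
\]
This Hamiltonian has a saddle at $(1,0)$, with stable manifold $p_r=2r(1-r^2)$, $r>0$.

Regard $K_\eps$ as a periodic Hamiltonian with time $\theta/\Omega$, and again take the flow over a whole number of periods of total length tending to $1$. This map has a unique fixed point near $(1,0)$, which lies on the invariant line $p_r=0$. The period map commutes with it and is close to the identity, so it preserves both the fixed point and its stable manifold. Transporting this manifold through one period gives an invariant graph $p_r=p_\eps(r,\theta)$, periodic in $\theta$, over $\rho_1/2\le r\le2$.

Invariance means that $\Omega\,\partial_\theta p_\eps+\partial_r[K_\eps(r,\theta,p_\eps)]=0$. Hence $p_\eps\to2r(1-r^2)$ with all derivatives in both variables, and the form $p_\eps\,dr-\Omega^{-1}K_\eps\,d\theta$ is closed. The form vanishes on the periodic orbit, so it equals $dW$ for a function $W$ with $W=0$ and $dW=0$ on that orbit. This $W$ solves \eqref{HJ} and converges to $-(r^2-1)^2/2$. Taylor's formula at the orbit gives $W=-h^2/2$ with $h\to r^2-1$.

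\emph{The amplitudes.} Put $b^+=b+a\nabla V$. Direct differentiation, using \eqref{HJ}, gives
\[
\frac{L^*p_0}{p_0}=-\big(b^+\cdot\nabla u_0+\psi_0\big)-\delta\big(b^+\cdot\nabla u_1-\psi_1\big)+O(\delta^2),
\]
where
\[
\psi_0=\operatorname{div}b+\tfrac12a:\nabla^2V+(\operatorname{div}a-b_1)\cdot\nabla V,\qquad\psi_1=e^{-u_0}\cK^*e^{u_0}.
\]
Neither these functions nor the remainder contain $\Omega$, since $\operatorname{div}Jz=0$. With $\mathsf B=Db(0)$ and $\mathsf V=\nabla^2V(0)$, the quadratic terms of \eqref{HJ} give $\mathsf B^T\mathsf V+\mathsf V\mathsf B+\mathsf Va(0)\mathsf V=0$. Multiplying by $\mathsf V^{-1}$ and taking the trace shows that $\psi_0(0)=0$.

Let $\phi_t$ be the flow of $-b^+$. The corresponding averaged flow contracts $\{r\le\frac12\}$ to the origin, with all derivatives. Given $k$, there is therefore a bounded time at which composition with $\phi_t$ has norm at most $\frac12$ on the $C^k$ functions vanishing at $0$, for all small $\eps$. On slightly smaller discs, the integrals
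\[
u_0=-\int_0^\infty\psi_0\circ\phi_t\,dt,\qquad u_1=\int_0^\infty\big(\psi_1-\psi_1(0)\big)\circ\phi_t\,dt
\]
then converge in $C^k$, uniformly in small $\eps$. They satisfy $b^+\cdot\nabla u_0=-\psi_0$ and $b^+\cdot\nabla u_1=\psi_1-\psi_1(0)$. This gives the equation in (ii), with $c_\eps=\psi_1(0)$.

Finally, the limit of $\psi_0$ has angular mean $(-2+4r^2)+\frac12(4-8r^2)=0$. Averaging along $\phi_t$ shows that $u_0\to0$ uniformly. \qed

\begin{thebibliography}{99}

\bibitem{AD} {\sc Aleandri, M. and Dai Pra, P.} (2024). Long time fluctuations at critical parameter of Hopf's bifurcation. arXiv:2409.01270.

\bibitem{BG} {\sc Baxendale, P. H. and Greenwood, P. E.} (2011). Sustained oscillations for density dependent Markov processes. {\em J. Math. Biol.} {\bf 63}, 433--457.

\bibitem{BGe} {\sc Berglund, N. and Gentz, B.} (2014). On the noise-induced passage through an unstable periodic orbit II: General case. {\em SIAM J. Math. Anal.} {\bf 46}, 310--352.

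\bibitem{BL} {\sc Berglund, N. and Landon, D.} (2012). Mixed-mode oscillations and interspike interval statistics in the stochastic FitzHugh-Nagumo model. {\em Nonlinearity} {\bf 25}, 2303--2335.

\bibitem{BLM} {\sc Bony, J.-F., Le Peutrec, D. and Michel, L.} (2022). Eyring-Kramers law for Fokker-Planck type differential operators. arXiv:2201.01660.

\bibitem{Day} {\sc Day, M. V.} (1983). On the exponential exit law in the small parameter exit problem. {\em Stochastics} {\bf 8}, 297--323.

\bibitem{DG} {\sc Ditlevsen, S. and Greenwood, P.} (2013). The Morris-Lecar neuron model embeds a leaky integrate-and-fire model. {\em J. Math. Biol.} {\bf 67}, 239--259. arXiv:1108.0073.

\bibitem{EK} {\sc Ermentrout, G. B. and Kopell, N.} (1986). Parabolic bursting in an excitable system coupled with a slow oscillation. {\em SIAM J. Appl. Math.} {\bf 46}, 233--253.

\bibitem{FS} {\sc Fontich, E. and Sim\'o, C.} (1990). The splitting of separatrices for analytic diffeomorphisms. {\em Ergodic Theory Dynam. Systems} {\bf 10}, 295--318.

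\bibitem{FW} {\sc Freidlin, M. I. and Wentzell, A. D.} (2012). {\em Random Perturbations of Dynamical Systems}, 3rd ed. Springer, Heidelberg.

\bibitem{GT} {\sc Graham, R. and T\'el, T.} (1984). Existence of a potential for dissipative dynamical systems. {\em Phys. Rev. Lett.} {\bf 52}, 9--12.

\bibitem{Ha} {\sc Hassard, B.} (1978). Bifurcation of periodic solutions of the Hodgkin-Huxley model for the squid giant axon. {\em J. Theor. Biol.} {\bf 71}, 401--420.

\bibitem{MS} {\sc Maier, R. S. and Stein, D. L.} (1996). Oscillatory behavior of the rate of escape through an unstable limit cycle. {\em Phys. Rev. Lett.} {\bf 77}, 4860--4863.

\bibitem{Ne} {\sc Nectoux, B.} (2026). The Eyring-Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087.

\bibitem{PM} {\sc Palis, J. and de Melo, W.} (1982). {\em Geometric Theory of Dynamical Systems}. Springer, New York.

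\bibitem{PSV} {\sc Papanicolaou, G. C., Stroock, D. and Varadhan, S. R. S.} (1977). Martingale approach to some limit theorems. In {\em Papers from the Duke Turbulence Conference}. Duke University, Durham.

\bibitem{RE} {\sc Rinzel, J. and Ermentrout, B.} (1998). Analysis of neural excitability and oscillations. In {\em Methods in Neuronal Modeling}, 2nd ed. MIT Press, Cambridge, pp. 251--291.

\bibitem{SVM} {\sc Sanders, J. A., Verhulst, F. and Murdock, J.} (2007). {\em Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer, New York.

\bibitem{SDG} {\sc Smelyanskiy, V. N., Dykman, M. I. and Golding, B.} (1999). Time oscillations of escape rates in periodically driven systems. {\em Phys. Rev. Lett.} {\bf 82}, 3193--3197.

\bibitem{YTDJ} {\sc Yamakou, M. E., Tran, T. D., Duc, L. H. and Jost, J.} (2019). The stochastic FitzHugh-Nagumo neuron model in the excitable regime embeds a leaky integrate-and-fire model. {\em J. Math. Biol.} {\bf 79}, 509--532.

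\end{thebibliography}

\end{document}
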